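# Sharp relations between the opportunity losses of a portfolio under arbitrary constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For risk minimization with $N$ assets and $p=\alpha N$ periods under budget and return constraints, Shinzato derived two opportunity losses, $\kappa=\alpha/(\alpha-1)$ and $\kappa'=\kappa^2$, and asked for further macroscopic relations. We determine how far this relation extends to arbitrary deterministic feasible sets, convex or not. The standardized returns are i.i.d. and either Gaussian, or of finite fourth moment with a diversified optimal portfolio. Wherever the large-$N$ limit $\kappa(\alpha)$ exists and is differentiable, put $\eta=1-d\log\kappa/d\log\alpha$. We prove that every finite limit value of $\kappa'$ satisfies
$$\Lambda_\alpha(\kappa')\le\eta\le\sqrt{\kappa'},$$
where $\Lambda_\alpha$ is the function $k\log k/(k-1)$, continued by its tangent beyond an explicit point. Replica symmetry is not assumed. For Gaussian returns and every $\alpha>0$, we construct feasible sets that attain both bounds and all values between them. This identifies all possible triples $(\kappa,\eta,\kappa')$.

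## I. Introduction

A portfolio chosen to minimize risk over a finite record of returns looks safer on that record than it is. When the numbers of assets and periods are comparable, this discrepancy persists in the large-market limit. Investors face many kinds of restrictions, including trading lots and limits on the number of positions, so it is useful to know which laws for the discrepancy hold whatever the restrictions are.

Previous studies have mostly treated one class of constraints at a time (Table I). Shinzato [1] used replica analysis under constraints of budget and expected return. Besides a Pythagorean theorem of the Sharpe ratio, he obtained two opportunity losses that do not depend on the means and variances of the assets. The minimal expected risk is $\kappa=\alpha/(\alpha-1)$ times the minimal sample risk, and the expected risk of the sample optimum is $\kappa'=\kappa^2$ times that risk. He compared these formulas to thermodynamic relations and proposed finding others.

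El Karoui [2] analyzed both risks rigorously for linear constraints and elliptical returns. Kondor *et al.* [3] treated an $\ell_1$ constraint, and Shinzato [4] a constraint on investment concentration. For Gaussian data, Thrampoulidis *et al.* [5] showed that Gordon's comparison [6] is exact under convexity. Without convexity it is one-sided, and replica symmetry can fail. Sakata [7] found such an instability in $\ell_0$-penalized regression, and Stojnic [8] studied weights $\pm1$ through a hierarchy of lifted dual problems.

**Table I.** Scope of related studies.

| Study | Constraints | Approach |
|---|---|---|
| Shinzato [1] | budget, expected return | replica analysis |
| El Karoui [2] | linear equalities | random matrices |
| Kondor *et al.* [3] | budget, $\ell_1$ | replica analysis |
| Shinzato [4] | budget, concentration | replica analysis |
| Thrampoulidis *et al.* [5] | convex | Gaussian comparison |
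| Stojnic [8] | binary weights | lifted duality |
| This paper | arbitrary | cavity method in the periods |

In this paper we show that the slope of the first opportunity loss bounds the second from both sides, and we find the optimal bounds. The formula of Ref. [1] is a case of equality in the lower bound $\kappa'\ge\eta^2$. The other extreme is reached by a random list of portfolios, an analogue of Derrida's random energy model [9]. To our knowledge, neither bound has been published for general nonconvex sets.

The proof adds one period at a time and never solves the optimization problem. Its tools are the Ghirlanda–Guerra identities [10], Panchenko's ultrametricity theorem [11], and the standard cavity calculus for Ruelle cascades [12,13]. Differentiation in the sample size was used by Barbier and Macris [14] to relate errors in Bayes-optimal linear estimation, where replica symmetry holds. Our contribution is to identify the restrictions on the order parameter, eliminate it, and show that nothing is lost in doing so.

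Section II sets out the model, and Section III states and proves the two theorems. Section IV compares them with earlier results, and Section V evaluates the bounds. Section VI concludes. Two technical lemmas are proved in the appendices.

## II. Model setting

The return rate of asset $i\le N$ in period $\mu\le p$ is $\bar x_{i\mu}=r_i+\sqrt{v_i}\,g_{\mu i}$. The means $r_i$ and variances $v_i>0$ are arbitrary deterministic numbers. The $g_{\mu i}$ are i.i.d. with a fixed law of mean $0$, variance $1$ and finite fourth moment. The investment risk of a portfolio $w\in\mathbf R^N$ and its expectation are
$$\mathcal H(w)=\frac1{2N}\sum_{\mu=1}^p\Big(\sum_iw_i(\bar x_{i\mu}-r_i)\Big)^2,\qquad \bar{\mathcal H}(w)=\frac p{2N}\sum_iv_iw_i^2 .$$
The constraints of Ref. [1] are
$$\sum_iw_i=N,\qquad\sum_ir_iw_i=NR.\tag{1}$$

Here the feasible set $\mathcal W_N$ is any nonempty closed set that excludes the origin and depends neither on the returns nor on $p$. For $p=\lfloor\alpha N\rfloor$ and a data-dependent portfolio $w^*\in\mathcal W_N$, let
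$$\varepsilon=\frac1N\inf_{\mathcal W_N}\mathcal H,\qquad\varepsilon^{\rm OR}=\frac1N\inf_{\mathcal W_N}\bar{\mathcal H},\qquad\varepsilon'=\frac1N\bar{\mathcal H}(w^*).$$
The opportunity losses are $\kappa_N(\alpha)=\varepsilon^{\rm OR}/\varepsilon$ and $\kappa_N'=\varepsilon'/\varepsilon$. We fix $\alpha>0$ and assume the following as $N\to\infty$, possibly along a subsequence.

- **(A1)** For every $a$ near $\alpha$, $\kappa_N(a)$ converges in probability to a finite constant $\kappa(a)$, and $\kappa$ is differentiable at $\alpha$.
- **(A2)** The portfolio $w^*$ is asymptotically optimal: $\mathcal H(w^*)/\inf_{\mathcal W_N}\mathcal H\to1$ in probability.
- **(A3)** Either the returns are Gaussian, or $\max_iv_i(w_i^*)^2/\sum_jv_j(w_j^*)^2\to0$ in probability.

Since $\varepsilon^{\rm OR}$ is proportional to $p$, the number
$$\eta=1-\frac{d\log\kappa}{d\log\alpha}$$
is the elasticity of the minimal investment risk with respect to the number of periods. We do not assume that $\kappa_N'$ converges. A finite number $\kappa'$ is a *limit value* if $\limsup_NP(|\kappa'_N-\kappa'|<\delta)>0$ for every $\delta>0$.

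Put $\sigma_i=c_N\sqrt{v_i}\,w_i$, choosing $c_N>0$ so that the image $U_N$ of $\mathcal W_N$ has distance $1$ from the origin. Let $G_p=(g_{\mu i})$ be the $p\times N$ matrix of standardized returns, and let $H_p(\sigma)=|G_p\sigma|^2$. Then
$$\kappa_N=\frac p{\inf_{U_N}H_p},\qquad\kappa_N'=\kappa_N|\sigma^*|^2.\tag{2}$$

We use two standard facts. First, define
$$K(a)=\begin{cases}(1-a^{-1/2})^{-1},&a>1,\\ \infty,&a\le1.\end{cases}$$
If $p/N\to a$, the Bai–Yin theorem [15] gives, almost surely,
$$\frac{\|G_p\|^2}N\to(1+\sqrt a)^2,\qquad\min_{|\sigma|=1}\frac{H_p(\sigma)}p\to K(a)^{-2}.\tag{3}$$
Second, for a nonempty subset $T$ of the unit ball, $m_p=E\inf_TH_p$ satisfies
$$m_0=0,\qquad0\le m_{p+1}-m_p\le1,\qquad\operatorname{Var}\inf_TH_p\le Cp.\tag{4}$$
Indeed, adding a row $g$ raises the infimum by at most $(g\cdot\sigma)^2$, where $\sigma\in\overline T$ is a minimizer for the other rows. The variance bound follows from the Efron–Stein inequality and $E(g\cdot\sigma)^4\le C$.

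For period ratios above $1$, Eq. (3) confines the minimizers to a bounded ball with high probability. By Eq. (4), $a/\kappa_N(a)$ then converges along a subsequence to a positive, locally Lipschitz function on $(1,\infty)$. Thus, for any feasible sets, (A1) holds along a subsequence at almost every $\alpha>1$. In this range $\kappa_N'$ is also tight under (A2).

## III. Cavity analysis

### A. Main results

Let $\Lambda(k)=k\log k/(k-1)$, with $\Lambda(1)=1$. Writing $K=K(a)$, define
$$\Lambda_a(k)=\begin{cases}\Lambda(k),&1\le k\le K,\\[4pt] \Lambda(K)+\dfrac{K-1-\log K}{(K-1)^2}\,(k-K),&K<k\le K^2.\end{cases}$$
The second branch occurs only for $a>1$. It is the tangent to $\Lambda$ at $K$, and it meets the curve $\sqrt k$ at $k=K^2$.

**Theorem 1.** *Assume (A1)–(A3), and write $\kappa=\kappa(\alpha)$. Every finite limit value $\kappa'$ satisfies*
$$1\le\kappa\le\kappa'\le K(\alpha)^2,\qquad\Lambda_\alpha(\kappa')\le\eta\le\sqrt{\kappa'}.\tag{5}$$

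**Theorem 2.** *Let the returns be Gaussian, let $\alpha>0$, and let finite numbers $\kappa>1$, $\eta$, $\kappa'$ satisfy Eq. (5). There are compact feasible sets for which (A1) holds with these values of $\kappa(\alpha)$ and $\eta$, and whose optimal portfolios have $\kappa'_N\to\kappa'$ in probability. If Eq. (1) is solvable, the sets can be chosen to satisfy it, with leverage growing with $N$.*

The case $\kappa(\alpha)=1$ is degenerate. The function $\kappa$ then has a minimum at $\alpha$, so $\eta=1$, and Eq. (5) forces $\kappa'=1$. A single feasible portfolio realizes this triple. The two theorems therefore list all possible triples.

### B. An inequality for the order parameter

For $\tau\in[0,1]$, put
$$\lambda_a(\tau)=\begin{cases}\tau\Lambda_a(1/\tau),&\tau>K^{-2},\\ \sqrt\tau,&\tau\le K^{-2}.\end{cases}$$
This function is affine in $\tau$ on $[K^{-2},K^{-1}]$ and jointly continuous in $(a,\tau)$. For continuity at $(1,0)$, note that it is at most $\log K/(K-1)$ when $\tau\le1/K$.

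For $b\ge0$, define
$$M_b(q)=\min\{K,\,1+b(1-q)\},\qquad \tau_a(b)=\int_0^1M_b^{-2}\,dq,\qquad\Delta_a(b)=\int_0^1M_b^{-1}\,dq.$$
With $u=(K-1)/b$, integration gives
$$(\tau_a(b),\Delta_a(b))=\begin{cases}\Big(\dfrac1{1+b},\dfrac{\log(1+b)}b\Big),&b\le K-1,\\[10pt] u\Big(\dfrac1K,\dfrac{\log K}{K-1}\Big)+(1-u)\Big(\dfrac1{K^2},\dfrac1K\Big),&b>K-1.\end{cases}\tag{6}$$
Hence $\tau_a(b)$ decreases strictly and continuously from $1$ toward $K^{-2}$, and $\Delta_a(b)=\lambda_a(\tau_a(b))$.

**Lemma 3.** *Let $L$ be continuous, concave and nonincreasing on $[0,1]$, with $L(1)=1$ and $L(0)\le K(a)$. Put $\tau=\int_0^1L^{-2}$. Then*
$$\lambda_a(\tau)\le\int_0^1L^{-1}\le\sqrt\tau.$$

*Proof.* The upper bound is the Cauchy–Schwarz inequality. Since $\tau>K^{-2}$, we can choose $b$ with $\tau_a(b)=\tau$. Write $M=M_b$.

The function $L(q)-1-b(1-q)$ is concave and vanishes at $1$, so it is nonnegative exactly on an interval $[q_0,1]$. Thus $L\ge M$ on that interval. Because $L\le K$, we also have $L\le M$ on $[0,q_0)$.

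The function $\omega=LM/(L+M)$ is nonincreasing, so $(L^{-2}-M^{-2})(\omega-\omega(q_0))\ge0$ everywhere. Therefore
$$\int(L^{-1}-M^{-1})=\int(L^{-2}-M^{-2})\,\omega\ \ge\ \omega(q_0)\int(L^{-2}-M^{-2})=0.\qquad\square$$

### C. Adding one period

Call a sequence of sets of unit vectors *admissible* if either the returns are Gaussian or $\sup\|\sigma\|_\infty\to0$ over these sets.

Consider an admissible sequence of finite sets $T$, and fix $\beta>0$. Let $h_d$, $d\ge1$, be independent centered Gaussian fields on $T$ with covariances $(\sigma\cdot\sigma')^d$, independent of the returns. For $y\in[1,2]^{\mathbf N}$, put
$$h_y=N^{1/3}\sum_{d\ge1}2^{-d}y_dh_d,\qquad\varphi_p=\log\sum_{\sigma\in T}\exp\Big(-\frac\beta2H_p(\sigma)+h_y(\sigma)\Big).$$
Let $\langle\cdot\rangle_p$ be the average over independent replicas $\sigma^1,\sigma^2,\dots$ from the corresponding Gibbs measure, and let $q_{ll'}=\sigma^l\cdot\sigma^{l'}$. The symbol $E$ averages over returns and fields at fixed $y$. The symbol $E_y$ averages over independent uniform $y_d\in[1,2]$.

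An *overlap array* is a random positive semidefinite array with unit diagonal whose law is invariant under finite permutations of the indices. It satisfies the *Ghirlanda–Guerra identities* if
$$E[F\,\chi(q_{1,n+1})]=\frac1nE[F]\,E[\chi(q_{12})]+\frac1n\sum_{l=2}^nE[F\,\chi(q_{1l})]\tag{7}$$
for all $n\ge2$, all bounded measurable functions $F$ of $(q_{ll'})_{l,l'\le n}$, and all bounded measurable $\chi$. It suffices to check monomials. Such an array has $q_{12}\ge0$ almost surely, by Talagrand's positivity principle [12, Theorem 2.16].

**Lemma 4.** *Fix $A>0$, $n\ge2$ and monomials $F,\chi$. Under $E\langle\cdot\rangle_p$, the absolute difference between the two sides of Eq. (7) has $E_y$-average tending to $0$, uniformly in $p\le AN$.*

**Lemma 5.** *Suppose that, along a sequence $(N,p,y)$, the overlaps under $E\langle\cdot\rangle_p$ converge in law to an array satisfying Eq. (7). In terms of the limit, define*
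$$L(q)=1+\beta\int_q^1P(q_{12}\le s)\,ds,\qquad\Gamma(q)=\int_0^qL^{-2}.$$
*Let $z^l=g_{p+1}\cdot\sigma^l$. Then, for every continuous function $F$ of $(q_{ll'})_{l,l'\le n}$ and all $l,l'\le n$,*
$$\frac2\beta E(\varphi_p-\varphi_{p+1})\to\int_0^1L^{-1},$$
$$E\langle F\rangle_{p+1}\to E[F],\qquad E\langle Fz^lz^{l'}\rangle_{p+1}\to E[F\,\Gamma(q_{ll'})].$$

These lemmas are proved in Appendices A and B. The function $L$ is concave and nonincreasing, with $L(1)=1$. The next lemma supplies the remaining hypothesis of Lemma 3.

**Lemma 6.** *In the setting of Lemma 5, suppose that the ambient dimension is $N+o(N)$, that $p/N\to a$, and that the least point $q_*$ of the support of $q_{12}$ is positive. Then $L(0)\le K(a)$.*

*Proof.* We may assume that $a>1$ and $q_*<1$. Fix $q\in(q_*,1)$ and let $c=P(q_{12}<q)>0$. Let $B_n$ be the event that $q_{ll'}<q$ for all $l<l'\le n$. By Eq. (7),
$$P(B_n,\ q_{l,n+1}\ge q)=\frac{1-c}n\,P(B_n)\qquad(l\le n).$$
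Hence $P(B_{n+1})\ge cP(B_n)$, and $F=\prod_{l<l'\le n}(q-q_{ll'})_+$ has $E[F]>0$.

Put $\bar\sigma=n^{-1}\sum_{l\le n}\sigma^l$. Symmetry among the $p+1$ rows and Eq. (3) give
$$E\langle F\,(g_{p+1}\cdot\bar\sigma)^2\rangle_{p+1}=\frac{E\langle F\,H_{p+1}(\bar\sigma)\rangle_{p+1}}{p+1}\ge K^{-2}E\langle F\,|\bar\sigma|^2\rangle_{p+1}-o(1).$$
By Lemma 5,
$$E\Big[F\sum_{l,l'\le n}\Gamma(q_{ll'})\Big]\ge K^{-2}E\Big[F\sum_{l,l'\le n}q_{ll'}\Big].$$
Where $F>0$, the off-diagonal overlaps lie in $[q_*,q)$ almost surely. Since $\Gamma(1)\le1$, it follows that $\Gamma(q)+1/n\ge K^{-2}q_*$.

Let $n\to\infty$ and $q\downarrow q_*$. As $L$ is constant on $[0,q_*]$, we obtain $q_*L(0)^{-2}\ge K^{-2}q_*$. $\square$

### D. Portfolios with equal expected risk

**Proposition 7.** *Let $T_N\subset\mathbf R^N$ be an admissible sequence of nonempty sets of unit vectors. Suppose that $N^{-1}E\inf_{T_N}H_{\lfloor aN\rfloor}\to e(a)$ for all $a\ge0$. Then, for $0<a_1<a_2$,*
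$$\int_{a_1}^{a_2}\lambda_a\Big(\frac{e(a)}a\Big)\,da\ \le\ e(a_2)-e(a_1)\ \le\ \int_{a_1}^{a_2}\sqrt{\frac{e(a)}a}\,da.\tag{8}$$

*Proof.* By Eq. (4), $e$ is Lipschitz, $0\le e(a)\le a$, and the convergence is locally uniform.

*Step 1: a finite set with a common component.* Fix $\delta\in(0,1)$ and take a $\delta$-net in $T_N$ with at most $(3/\delta)^N$ points. Append $\lceil\sqrt N\rceil$ coordinates, with independent columns of returns of the same law. Let $s$ be the unit vector with equal entries on the new coordinates and zeros elsewhere. Replace each net point $\sigma$ by $\sqrt{1-\delta^2}\,\sigma+\delta s$.

The resulting sets $T$ are admissible and lie within Hausdorff distance $3\delta$ of $T_N$. The two infima of $H_p$ thus differ by at most $6\delta\|G_p\|^2$, and each has $L^2$ norm $O(N)$. By Eq. (3), their means differ by at most $C\delta N+o(N)$, uniformly in $p\le a_2N$, with $C$ depending only on $a_2$.

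*Step 2: the inequality at positive temperature.* Apply the construction of Section III C to $T$, and set
$$D_p=\frac2\beta E(\varphi_p-\varphi_{p+1}),\qquad t_p=E\langle(z^1)^2\rangle_{p+1}=\frac{E\langle H_{p+1}\rangle_{p+1}}{p+1}.$$
Both lie in $[0,1]$, by Eq. (B2) below. Define
$$V_p=(D_p-\sqrt{t_p})_++(\lambda_{p/N}(t_p)-D_p)_+.$$
We claim that $E_yV_p\to0$ uniformly for $\lfloor a_1N\rfloor\le p<\lfloor a_2N\rfloor$.

Suppose instead that $E_yV_p\ge c>0$ along a sequence $(N,p)$. Since $V_p\le2$, the set where $V_p\ge c/2$ has $y$-measure at least $c/4$. Enumerate the monomial identities (7), and sum their absolute errors with weights $2^{-j}$. By Lemma 4, this sum tends to $0$ in $E_y$-mean. We can therefore choose $y=y_N$ so that the sum tends to $0$ while $V_p\ge c/2$.

Along a further subsequence, $p/N\to a$ and the overlaps converge to an array satisfying Eq. (7). The array $(q_{ll'}-\delta^2)/(1-\delta^2)$ is the limiting overlap array of the original net points, and it also satisfies Eq. (7). The positivity principle then gives $q_*\ge\delta^2$. Lemmas 5, 6 and 3 now imply $V_p\to0$, a contradiction.

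*Step 3: zero temperature.* Uniformly in $y$, we have $E\max_T|h_y|=O(N^{5/6})$. The entropy of the Gibbs measure lies between $0$ and $N\log(3/\delta)$. Hence both $-\frac2\beta E\varphi_p$ and $E\langle H_p\rangle_p$ are within $\frac2\beta N\log(3/\delta)+o(N)$ of $E\min_TH_p$.

Put $\epsilon=C\delta+\frac2\beta\log(3/\delta)$. Over the range of $p$ in Step 2, the sum of the $D_p$ telescopes. Uniformly in $y$ and $p$, we obtain
$$\Big|\frac1N\sum_pD_p-e(a_2)+e(a_1)\Big|\le2\epsilon+o(1),\qquad\Big|t_p-\frac{e(p/N)}{p/N}\Big|\le\frac\epsilon{a_1}+o(1).$$
Sum the inequalities $\lambda_{p/N}(t_p)-V_p\le D_p\le\sqrt{t_p}+V_p$, divide by $N$, and average over $y$. Let $N\to\infty$, then $\beta\to\infty$, then $\delta\to0$. Uniform continuity of $\lambda_a(\tau)$ and $\sqrt\tau$ on $[a_1,a_2]\times[0,1]$ gives Eq. (8). $\square$

### E. Proof of Theorem 1

Let $f(a)=a/\kappa(a)$ be the limit of $N^{-1}\inf_{U_N}H_{\lfloor aN\rfloor}$, so that $\eta=\alpha f'(\alpha)/f(\alpha)$. Testing with a unit vector in $U_N$ gives $\kappa\ge1$. Put $Q=\kappa'/\kappa$. By Eq. (2), $Q\ge1$.

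For $j\ge2$, define the deterministic shell
$$U_{N,j}=\{\sigma\in U_N:\ \big||\sigma|^2-Q\big|\le1/j\}.$$
In the non-Gaussian case, also require $\|\sigma\|_\infty\le|\sigma|/j$. By (A1)–(A3) and the definition of a limit value, the event
$$\sigma^*\in U_{N,j},\qquad H_p(\sigma^*)\le N\big(f(\alpha)+1/j\big)\tag{9}$$
has probability with positive upper limit in $N$. Choose increasing $N_j$ for which this probability exceeds $C\alpha j^2/N_j$, with $C$ as in Eq. (4).

The sets $T_j=\{\sigma/|\sigma|:\sigma\in U_{N_j,j}\}$ are nonempty and admissible. By Eq. (4), along a subsequence they have a limit $e(a)$ as in Proposition 7.

By Chebyshev's inequality, the event (9) intersects the event that $\inf_{T_j}H_p$ is within $N_j/j$ of its mean. This gives $Qe(\alpha)\le f(\alpha)$. On the other hand, $(Q+1/j)\inf_{T_j}H\ge\inf_{U_{N_j}}H$ for every number of periods. Therefore
$$f(a)\le Qe(a)\ \text{ near }\alpha,\qquad f(\alpha)=Qe(\alpha).\tag{10}$$

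In particular, $\tau=e(\alpha)/\alpha$ equals $1/\kappa'$, and Eq. (3) gives $\kappa'\le K(\alpha)^2$. As $h\downarrow0$, Eqs. (8) and (10) yield
$$f(\alpha+h)-f(\alpha)\le Q[e(\alpha+h)-e(\alpha)]\le Qh\,[\sqrt\tau+o(1)],$$
$$f(\alpha)-f(\alpha-h)\ge Q[e(\alpha)-e(\alpha-h)]\ge Qh\,[\lambda_\alpha(\tau)+o(1)].$$
Thus $Q\lambda_\alpha(\tau)\le f'(\alpha)\le Q\sqrt\tau$. Dividing by $f(\alpha)/\alpha=Q\tau$ proves Eq. (5). $\square$

### F. Proof of Theorem 2

*Step 1: a random list of portfolios.* Work in dimension $n$ with $p/n\to a$, and let $d\sigma$ be the uniform probability measure on the unit sphere.

We use a theorem of Guionnet and Maïda [16]. Suppose that the spectral measures of symmetric matrices $B_n$ converge to a compactly supported law $\nu$, and that their extreme eigenvalues converge to finite limits $x_-\le x_+$. Then
$$-\frac2n\log\int\exp\Big(-\frac{nb}2\,\sigma^{\rm T}B_n\sigma\Big)d\sigma$$
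converges for all real $b$ to a differentiable function. Put $b_c=\int(x-x_-)^{-1}d\nu$. The derivative of the limit is the $R$-transform of $\nu$ at $-b$ for $0<b\le b_c$, and is $x_-+1/b$ for $b>b_c$.

For $B_n=G_p^{\rm T}G_p/n$, the law $\nu$ is the Marchenko–Pastur law. Its $R$-transform at $-b$ is $a/(1+b)$, while $x_-=a/K^2$ and $b_c=K-1$. For $b\ge0$, the limit is therefore almost surely
$$\psi(a,b)=\begin{cases}a\log(1+b),&b\le K-1,\\[4pt] a\log K+\dfrac a{K^2}(b-K+1)+\log\dfrac b{K-1},&b>K-1.\end{cases}$$
For $a>1$ we have $a/K-a/K^2=1/(K-1)$ and $\frac d{da}(a/K^2)=1/K$. Comparison with Eq. (6) shows that, in both branches,
$$\partial_b\psi=a\,\tau_a(b),\qquad\partial_a\psi=b\,\Delta_a(b).$$

By the Gärtner–Ellis theorem, for $a/K^2<t<a$ the set $\{H_p\le nt\}$ has uniform measure $\exp(-nI(a,t)+o(n))$, where
$$I(a,t)=\tfrac12\sup_{b\ge0}\,[\psi(a,b)-bt].$$
The supremum is attained at the unique $b>0$ with $\tau_a(b)=t/a$. Hence $I$ is continuously differentiable, with $\partial_tI=-b/2$ and $\partial_aI=b\Delta_a(b)/2$.

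Given $a_0>0$ and $1<k<K(a_0)^2$, put $\rho=I(a_0,a_0/k)>0$. The equation $I(a,e(a))=\rho$ defines a differentiable function near $a_0$ with
$$e(a_0)=a_0/k,\qquad e'(a_0)=\lambda_{a_0}(1/k).\tag{11}$$

Draw $\lceil\exp(\rho n)\rceil$ independent uniform unit vectors. Given the returns, the probability that one of them has $H_p\le nt$ tends to $1$ if $I(a,t)<\rho$, and to $0$ if $I(a,t)>\rho$. Thus $n^{-1}\min H_p\to e(a)$ in probability.

To obtain a deterministic list, enumerate the rationals $a_j$ near $a_0$ and consider
$$\sum_j2^{-j}E_G\min\big\{1,\ \big|n^{-1}\min H_{\lfloor a_jn\rfloor}-e(a_j)\big|\big\},$$
where $E_G$ averages over the returns. The mean of this quantity over lists tends to $0$, so we can fix lists along which it tends to $0$. By monotonicity in $p$, convergence then holds whenever $p/n\to a$ near $a_0$. By Eq. (11), these lists have $\kappa=\kappa'=k$ and $\eta=\Lambda_{a_0}(k)$ at period ratio $a_0$.

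*Step 2: every value of $\eta$.* Let $k$ be the prescribed $\kappa'$, and put $c_0=\alpha(1-k^{-1/2})^2$. The condition $k\le K(\alpha)^2$ says that $c_0\le1$.

For $c\in[c_0,1]$, take a subspace of $\mathbf R^N$ of dimension $n=\min\{\lfloor cN\rfloor,N-2\}$. The restriction of $G_p$ to it is again a standard Gaussian matrix, with $p/n\to\alpha/c$.

If $c>c_0$, then $k<K(\alpha/c)^2$. Step 1 gives a set with $\kappa=\kappa'=k$ and $\eta=\Lambda_{\alpha/c}(k)$.

If $c=c_0$, take the whole unit sphere of the subspace. By Eq. (3), $f(a)=(\sqrt a-\sqrt{c_0})^2$ near $\alpha$. Hence $\kappa=\kappa'=k$ and $\eta=\sqrt k=\Lambda_{\alpha/c_0}(k)$.

The map $c\mapsto\Lambda_{\alpha/c}(k)$ is continuous, so it takes every value between $\Lambda_\alpha(k)$ and $\sqrt k$.

*Step 3: every value of $\kappa$.* If the prescribed $\kappa$ is less than $k$, add one vector of the subspace with squared length $\kappa/k$. Its value of $H_p/p$ tends to $\kappa/k>1/k$, so with high probability it is not optimal for period ratios near $\alpha$. It multiplies $\varepsilon^{\rm OR}$ by $\kappa/k$ and leaves $\eta$ and $\kappa'$ unchanged.

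*Step 4: budget and expected return.* In the coordinates $\sigma_i=\sqrt{v_i}w_i$, choose the subspace inside the kernel of the two linear forms in Eq. (1). Let $\sigma_0$ solve Eq. (1), and let $V$ be the set just constructed. Then $\sigma_0+N|\sigma_0|V$ satisfies Eq. (1).

The opportunity losses are invariant under scaling. After scaling, this set is a translate of $V$ by a vector of length $1/N$. By Eq. (3), all limits are unchanged. $\square$

## IV. Discussion

### A. Comparison with the results under convex constraints

Convex problems lie on one boundary of the region (5). This is a short consequence of known comparison theorems.

**Proposition 8.** *Assume (A1) and (A2), Gaussian returns, and convex $\mathcal W_N$. Then every finite limit value satisfies $\kappa'=\eta^2$.*

*Proof.* Let $g$ be a standard Gaussian vector. For uniformly bounded compact sets $V$, Gordon's inequality [6] and Gaussian concentration give
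$$\min_V|G_p\sigma|\ge E\min_V\big(\sqrt p\,|\sigma|-g\cdot\sigma\big)_+-o_P(\sqrt N).$$
For convex $V$, equality holds up to $o_P(\sqrt N)$ [5].

Take the shells $U_{N_j,j}$ of Section III E, and pass to a subsequence on which $N_j^{-1/2}E\max_{U_{N_j,j}}g\cdot\sigma\to\gamma$. The inequality and Eq. (10) give $\sqrt{f(\alpha)}\ge\sqrt{\alpha Q}-\gamma$.

The convex hulls of the shells lie in $U_{N_j}$. Applying the equality to them and using $f>0$ gives $\sqrt{f(a)}\le\sqrt{aQ}-\gamma$ near $\alpha$. The two curves touch at $\alpha$, so their derivatives agree there. This says that $\eta^2=\alpha Q/f(\alpha)=\kappa'$. $\square$

### B. Comparison with the results under constraints of budget and expected return

For $\kappa=\alpha/(\alpha-1)$ one finds $\eta=\alpha/(\alpha-1)$, so Proposition 8 recovers the second opportunity loss of Ref. [1] from the first. The identity $\kappa'=\kappa^2$ holds there because $\eta$ happens to equal $\kappa$.

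Theorem 2 shows that this identity fails in both directions for general constraints: every finite pair with $1<\kappa\le\kappa'\le K^2$ occurs. The form that extends is
$$\kappa'\ge\Big(1-\frac{d\log\kappa}{d\log\alpha}\Big)^2 .$$

### C. Sharpe ratio

Suppose that all feasible portfolios have return coefficient $R>0$. The Sharpe ratio of Ref. [1] is $S=R/\sqrt{2\varepsilon}$, while the same portfolio has the out-of-sample ratio $S'=R/\sqrt{2\varepsilon'}$.

Lemma 3 with $K=\infty$, applied to the capped functions $M_b$, shows that $\Lambda_\alpha(k)\ge\Lambda(k)>\log k$. Under (A1)–(A3), every positive limit value of $S'/S$ therefore satisfies
$$\exp(-\eta/2)<S'/S\le1/\eta .$$
The exponential order cannot be improved uniformly in $\alpha$. The root $k$ of $\Lambda(k)=\eta$ is asymptotic to $\exp(\eta)$ as $\eta\to\infty$, and Theorem 2 realizes it whenever $K(\alpha)\ge k$.

## V. Numerical examples

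Table II concerns feasible sets whose first opportunity loss has the same value and slope at $\alpha$ as that of Ref. [1]. The entries are evaluations of Eq. (5), not simulations. By Theorem 2, every value between the last two columns occurs for Gaussian returns.

**Table II.** Range of $\kappa'$ when $\kappa=\eta=\alpha/(\alpha-1)$.

| $\alpha$ | $K(\alpha)$ | Least $\kappa'$ (value of Ref. [1]) | Greatest $\kappa'$ |
|---|---|---|---|
| 4 | 2 | 1.78 | 1.83 |
| 2 | 3.41 | 4 | 4.71 |
| 1.21 | 11 | 33.2 | 52.1 |

As $\alpha\downarrow1$, we have $\eta\sim K/2$, and the endpoints are asymptotic to $K^2/4$ and $K^2/2$. Near the critical ratio, nonconvex constraints can thus almost double the second opportunity loss without changing the value or slope of the first.

## VI. Conclusion and future work

Under (A1)–(A3), we have found all relations that hold for every feasible set among the first opportunity loss, its slope, and the finite limit values of the second. For Gaussian returns, convex constraints give the least second loss at a given slope, and random lists of portfolios give the greatest. The proof uses the hierarchical structure of the overlaps but needs no formula for the minimal risk.

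Three questions remain. Our examples satisfy Eq. (1) by using large leverage, and we have not determined the region under a fixed leverage limit. We have not located particular constraints, such as integer lots, within the region. Finally, our cavity calculation uses the quadratic form of the risk, so other risk measures would need a different argument.

## Appendix A: Ghirlanda–Guerra identities

We prove Lemma 4 by the standard perturbation argument [12, Section 3.2].

Removing row $\mu$ changes $\varphi_p$ by at most $\frac\beta2\langle(g_\mu\cdot\sigma)^2\rangle$, where the average is for the system without that row. The Efron–Stein inequality for the rows and the Gaussian Poincaré inequality for $h_y$ give $\operatorname{Var}\varphi_p\le CN$, uniformly for $p\le AN$ and $y\in[0,3]^{\mathbf N}$.

Let $\chi(q)=q^d$ with $d\ge1$. Fix all coordinates of $y$ except $y_d$. Put $t_0=2^{-d}N^{1/3}$, and regard $\varphi=\varphi_p$ as a convex function of $t=t_0y_d$. Write $\bar\varphi=E\varphi$, and let $\operatorname{Av}$ denote the average over $t\in[t_0,2t_0]$. Gaussian integration by parts gives
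$$\bar\varphi'(t)=E\langle h_d\rangle=t\,(1-E\langle q_{12}^d\rangle)\in[0,2t].$$
Consequently,
$$\operatorname{Av}E\langle(h_d-\langle h_d\rangle)^2\rangle=\operatorname{Av}\bar\varphi''\le4.$$

For $0<s\le t_0$, convexity gives
$$|\varphi'(t)-\bar\varphi'(t)|\le\bar\varphi'(t+s)-\bar\varphi'(t-s)+\frac1s\sum_{j=-1}^1|\varphi-\bar\varphi|(t+js).$$
After applying $\operatorname{Av}E$, the right side is at most $12s+C\sqrt N/s$. Taking $s=N^{1/4}$, we obtain
$$\operatorname{Av}E\langle|h_d-E\langle h_d\rangle|\rangle\le CN^{1/4}.$$

A second integration by parts gives
$$E\langle Fh_d(\sigma^1)\rangle-E\langle F\rangle E\langle h_d\rangle=t\Big[E\langle F\rangle E\langle q_{12}^d\rangle+\sum_{l=2}^nE\langle Fq_{1l}^d\rangle-nE\langle Fq_{1,n+1}^d\rangle\Big].$$
Since $|F|\le1$, the averaged absolute error in Eq. (7) is at most $CN^{1/4}/t_0=C2^dN^{-1/12}$. $\square$

## Appendix B: Cavity calculation

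We prove Lemma 5. A Ruelle cascade with parameters $0<\zeta_0<\dots<\zeta_{D-1}<1$ is a family of random probability weights $\pi_\gamma$ on the leaves of the tree $\mathbf N^D$ [12, Section 2.3]. Choose levels $0\le s_0<\dots<s_D\le1$ and sample leaves independently with these weights. For $l\ne l'$, put $q_{ll'}=s_j$ if the two leaves have their last common ancestor at depth $j$, and put $q_{ll}=1$. Then $P(q_{12}\le s_j)=\zeta_j$, where $\zeta_D=1$.

We use two published facts.

**(F1)** Every overlap array satisfying Eq. (7) is a limit in law of such cascade arrays [11; 12, Theorems 1.7 and 2.13–2.17].

**(F2)** Attach i.i.d. marks to the nonroot vertices. Let $\Phi_D\le0$ be a finite function of the marks on the path to a leaf. Define $\Phi_j=\zeta_j^{-1}\log E_{j+1}\exp(\zeta_j\Phi_{j+1})$, where $E_{j+1}$ integrates the mark at depth $j+1$. Then
$$E\log\sum_\gamma\pi_\gamma\exp\Phi_D(\gamma)=\Phi_0.$$
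If leaves are sampled with weights proportional to $\pi_\gamma\exp\Phi_D(\gamma)$, the law of their genealogy is unchanged. Given the genealogy, the marks are generated from the root, independently on distinct branches, with the law at depth $j+1$ tilted by $\exp[\zeta_j(\Phi_{j+1}-\Phi_j)]$. This is the Bolthausen–Sznitman invariance [13], applied at each depth; see [12, Theorems 2.6 and 2.9].

*Calculation for a cascade.* Build $z^l$ as a sum of independent centered Gaussian increments:

- one of variance $s_0$ at the root;
- one of variance $s_{j+1}-s_j$ at the vertex of depth $j+1$ on the path of replica $l$;
- one of variance $1-s_D$ private to the replica, which is included in the replica average.

Given the overlaps, $(z^l)$ is then Gaussian with covariance $(q_{ll'})$. Now reweight each replica by $\exp(-\beta z^2/2)$.

Each increment corresponds to an interval $[q,q')$ on which $P(q_{12}\le\cdot)$ has a constant value $m$, so that $L(q)=L(q')+\beta m(q'-q)$. The root increment has $m=0$ and is not tilted. The private increment has $m=1$. Define
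$$\Phi(q,z)=-\frac\beta2\Big(\frac{z^2}{L(q)}+\int_q^1L^{-1}\Big).$$
For a standard Gaussian $\xi$, direct integration gives
$$\frac1m\log E\exp\Big(m\,\Phi\big(q',z+\sqrt{q'-q}\,\xi\big)\Big)=\Phi(q,z),\tag{B1}$$
where the left side is read as a plain expectation if $m=0$. By (F2),
$$-\frac2\beta E\log\big\langle\exp(-\beta z^2/2)\big\rangle=-\frac2\beta\Phi(0,0)=\int_0^1L^{-1}.$$

Under the tilt, the next partial sum $z'$, given the present one $z$, is Gaussian with mean $zL(q')/L(q)$ and variance $(q'-q)L(q')/L(q)$. Hence $z/L(q)$ has independent centered Gaussian increments along the tree, with variances
$$\frac{q'-q}{L(q)L(q')}=\int_q^{q'}L^{-2}.$$
Since $L(1)=1$, the reweighted variables $z^l$ are conditionally centered with covariance $\Gamma(q_{ll'})$. The overlaps keep their law. Thus all three formulas of Lemma 5 hold exactly for cascades.

*Passage to the limit.* In either a finite system or a cascade, write $\langle\cdot\rangle'$ for the reweighted average, and let $Y=\langle\exp(-\beta z^2/2)\rangle$. In the finite system, $\langle\cdot\rangle'=\langle\cdot\rangle_{p+1}$ and $\log Y=\varphi_{p+1}-\varphi_p$. Jensen's inequality, and the fact that the weight decreases in $z^2$, give
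$$0\le-\log Y\le\frac\beta2\langle z^2\rangle,\qquad\langle z^2\rangle'\le\langle z^2\rangle.\tag{B2}$$
Moreover, $E\langle z^2\rangle=1$ and $E\langle z^4\rangle\le C$. In particular, $P(Y<\epsilon)\to0$ uniformly as $\epsilon\to0$.

The quantities in Lemma 5 have the form $E\log Y$ or $E[Y^{-n}Z]$. Here $Z$ is the replica average of a bounded continuous function of $(q_{ll'},z^l)_{l,l'\le n}$. By Eq. (B2), $\log Y$ and $Y^{-n}Z$ are uniformly bounded in $L^2$. Replacing $Y$ by $\max(Y,\epsilon)$ therefore causes an error that vanishes uniformly as $\epsilon\to0$.

Next, approximate $\log\max(Y,\epsilon)$ and $\max(Y,\epsilon)^{-n}$ uniformly on $[0,1]$ by polynomials, and express the powers of $Y$ using additional replicas. Each quantity is then uniformly approximated by the $E\langle\cdot\rangle$-average of a bounded continuous function of finitely many $q_{ll'}$ and $z^l$.

In the finite system, the new row is independent of the replicas under $E\langle\cdot\rangle_p$. So $(q_{ll'},z^l)$ converges in law to the limiting array together with a conditionally centered Gaussian vector of covariance $(q_{ll'})$. This is immediate for Gaussian returns. Otherwise it follows from admissibility and the Lindeberg theorem.

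The approximating cascades of (F1) have the same joint limit, and their functions $L$ and $\Gamma$ converge uniformly. The exact cascade formulas therefore pass to the limit. $\square$
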